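\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\bs}{\boldsymbol}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rms}[1]{\big\|#1\big\|_{\rm rms}}
\allowdisplaybreaks

\begin{document}
\title{A Short Convergence Proof for Federated Learning via Sparsification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace{-18mm}

\begin{abstract}
In this paper, a short proof is given for the convergence theorem of FedSpar, the federated learning (FL) framework of Yun, Oh, Jeon, and Poor. The theorem is obtained in its original model and with its original constants. The main idea is to measure the residual error of each device in the root-mean-square norm. In this norm, one triangle inequality shows that the residual never leaves a ball, whose radius is the constant appearing in the theorem. This replaces the weighted Young inequality, the tuning of its weight, and the geometric series of the standard error feedback analysis. The Bussgang decomposition is not needed either. One descent step at the usual error-corrected iterate then completes the proof.
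\end{abstract}

\section{Introduction}\label{Sec:Intro}
Federated learning (FL) allows a parameter server (PS) to train a model on data that remain on the devices \cite{McMahan}. When the uplink has a small capacity, the devices must compress their model updates. A common remedy for the resulting bias is error feedback \cite{Seide}, in which a device keeps what compression has discarded and adds it to its next update. The FedSpar framework of Yun, Oh, Jeon, and Poor \cite{FedSpar} combines error feedback with top-$S$ sparsification, a random rotation, and Lloyd--Max quantization. Their main theorem states that, for a non-convex loss and partial device participation, the average squared gradient norm over $T$ iterations is $\mathcal{O}(1/\sqrt{T})$, and that compression affects only a term of order $1/T$.

The standard approach to such theorems was developed in \cite{Stich,Karimireddy}, building on the perturbed iterate analysis of \cite{Mania}. It first bounds the residual error and then applies a descent inequality to an error-corrected iterate. For example, in \cite[Lemma~3]{Karimireddy}, the squared residual is split by Young's inequality with a free weight. The resulting recursion is unrolled, a geometric series is summed, and the weight is tuned. This is the simplest earlier argument that we know under a second-moment assumption, and it is the one followed in \cite{FedSpar}, where it is preceded by a Bussgang decomposition of the quantizer. In \cite{Framework,LiLi}, the moment assumption is relaxed at the cost of longer proofs and a restriction on the learning rate.

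Another approach is to avoid squaring the residual. In \cite{QAdam,Buffer,Decayed}, the triangle inequality is applied along each sample path, which gives a uniform bound when the gradients are surely bounded and the compression error is surely controlled. First-moment estimates of a similar kind appear in \cite{Agnostic}. Neither form suffices for FedSpar, whose theorem requires a second-moment bound from hypotheses that hold only in mean square.

In this paper, we carry out the unsquared argument in the root-mean-square (RMS) norm. Our contributions are as follows:
\begin{itemize}
\item We prove the residual bound of \cite{Karimireddy,FedSpar}, with the same constant, by a one-line induction that has no auxiliary parameter and no series. The induction exhibits an invariant ball, in the spirit of stability proofs for sigma-delta quantization \cite{SigmaDelta}. It therefore covers the idle devices without further work.
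\item We give a self-contained proof of \cite[Theorem~1]{FedSpar} in five displayed formulas. The quantizer is handled by expanding one scalar square, so no Bussgang decomposition or covariance matrix is used.
\end{itemize}
The error-corrected iterate and the descent step are taken from \cite{Stich,Karimireddy,FedSpar}, and the orthogonal splitting of sparsification and quantization errors is also known \cite{Qsparse,LiLi,FedSpar}. We work in the model of \cite{FedSpar}, which includes unbiased participation and a Gaussian model for the quantizer input. Both are stated below, in forms no stronger than those used there.

{\em Notation:} Vectors and matrices are written in boldface, $\|\cdot\|$ is the Euclidean norm, and ${\bs 1}_S$ is the all-one vector of length $S$. For a random vector ${\bs u}$, we write $\rms{\bs u}\triangleq(\E[\|{\bs u}\|^2])^{1/2}$. This is the $L^2$ norm, so it obeys the triangle inequality.

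\section{System Model}\label{Sec:Model}
A PS and a set $\mathcal{K}$ of $K$ devices seek to minimize a global loss $F:\mathbb{R}^N\to\mathbb{R}$, which is the average of the local losses $F_k$ weighted by dataset size. Training starts from a fixed vector ${\bs w}^{(1)}$. In iteration $t\in\{1,\ldots,T\}$, a subset $\mathcal{K}_t\subset\mathcal{K}$ of $M$ devices participates. We consider the setting of \cite[Theorem~1]{FedSpar}: one local iteration ($E=1$), equal aggregation weights ($\rho_k=1/M$), and undiscounted residuals ($\kappa=1$).
\begin{itemize}
\item {\bf Local update process:} Device $k\in\mathcal{K}_t$ draws a fresh mini-batch and computes the stochastic gradient ${\bs h}_k^{(t)}\triangleq\nabla F_k^{(t)}({\bs w}^{(t)})$. It then sends a compressed message, from which the PS reconstructs a vector $\hat{\bs g}_k^{(t)}$ as described in Sec.~\ref{Sec:FedSpar}.
\item {\bf Global update process:} With a learning rate $\eta>0$, the PS sets
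\begin{align}\label{eq:global}
{\bs w}^{(t+1)}={\bs w}^{(t)}-\frac{\eta}{M}\sum_{k\in\mathcal{K}_t}\hat{\bs g}_k^{(t)}.
\end{align}
\end{itemize}

The {\em schedule} $(\mathcal{K}_1,\ldots,\mathcal{K}_T)$ is either fixed or drawn independently of the mini-batches and of the randomness used in compression. Participation is unbiased:
\begin{align}\label{eq:participation}
\E_t\bigg[\frac{1}{M}\sum_{k\in\mathcal{K}_t}\nabla F_k({\bs w}^{(t)})\bigg]=\nabla F({\bs w}^{(t)}),
\end{align}
where $\E_t$ is the expectation given iterations $1,\ldots,t-1$. This holds, for instance, when the datasets have equal sizes and the sets $\mathcal{K}_t$ are independent and uniform. In \cite[Appendix~B]{FedSpar}, the same identity is used without the expectation. Some such condition is necessary, since the model never moves if only devices with identically zero sample losses are scheduled.

\section{Federated Learning via Sparsification (FedSpar)}\label{Sec:FedSpar}
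In this section, we recall the three strategies that make up FedSpar \cite{FedSpar}.

\subsection{Compression Strategy of FedSpar}
Given ${\bs g}\in\mathbb{R}^N$, let ${\bs g}_S\in\mathbb{R}^S$ collect its $S$ entries of largest magnitude. Their sample mean and variance are $\mu={\bs 1}_S^{\sf T}{\bs g}_S/S$ and $\nu=\|{\bs g}_S\|^2/S-\mu^2$. Using a Haar-distributed orthogonal matrix ${\bs U}$ shared with the PS, the device forms
\begin{align}\label{eq:transform}
{\bs x}={\bs U}({\bs g}_S-\mu{\bs 1}_S)/\sqrt{\nu}.
\end{align}
It transmits the $S$ positions, $\mu$, $\nu$, and ${\sf Q}({\bs x})$. Here ${\sf Q}$ is the Lloyd--Max quantizer \cite{Lloyd} with $Q\geq2$ levels for $\mathcal{N}(0,1)$, applied to each entry. If $\nu=0$, then $\mu$ determines ${\bs g}_S$ exactly and no quantization takes place.

\subsection{Reconstruction Strategy of FedSpar}
For $z\sim\mathcal{N}(0,1)$, define $\gamma_Q\triangleq\E[z{\sf Q}(z)]$ and $\psi_Q\triangleq\E[{\sf Q}(z)^2]$. The PS computes
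\begin{align}\label{eq:reconstruct}
\hat{\bs x}=\frac{\gamma_Q}{\psi_Q}{\sf Q}({\bs x}),\qquad
\hat{\bs g}_S=\mu{\bs 1}_S+\sqrt{\nu}\,{\bs U}^{\sf T}\hat{\bs x}.
\end{align}
The reconstruction $\hat{\bs g}\in\mathbb{R}^N$ equals $\hat{\bs g}_S$ on the transmitted positions and zero elsewhere.

The analysis in \cite{FedSpar} models the entries of ${\bs x}$ as standard Gaussian variables, which is a large-$S$ idealization. We use only the following immediate consequence of this model. Given ${\bs g}$ and the schedule, the error in ${\bs x}$ is at most its Gaussian value:
\begin{align}\label{eq:model}
\E\big[\|{\bs x}-\hat{\bs x}\|^2\big]\leq S\,\E\bigg[\Big(z-\frac{\gamma_Q}{\psi_Q}{\sf Q}(z)\Big)^2\bigg].
\end{align}
Remark~2 gives the corresponding result without this idealization.

\subsection{Error Feedback Strategy of FedSpar}
Device $k$ uses levels $(S_k,Q_k)$ and stores a residual error, starting from ${\bs\Delta}_k^{(0)}={\bs 0}$. If $k\in\mathcal{K}_t$, it compresses the vector ${\bs g}_k^{(t)}$ below and keeps what is lost:
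\begin{align}\label{eq:feedback}
{\bs g}_k^{(t)}={\bs\Delta}_k^{(t-1)}+{\bs h}_k^{(t)},\qquad
{\bs\Delta}_k^{(t)}={\bs g}_k^{(t)}-\hat{\bs g}_k^{(t)}.
\end{align}
If $k\notin\mathcal{K}_t$, then ${\bs\Delta}_k^{(t)}={\bs\Delta}_k^{(t-1)}$.

\section{Convergence Analysis of FedSpar}\label{Sec:Conv}
In this section, we state the convergence result for the model of Secs.~\ref{Sec:Model} and \ref{Sec:FedSpar}. The assumptions are those of \cite{FedSpar}.

{\em Assumption 1:} The gradient $\nabla F$ is $\beta$-Lipschitz, and $F({\bs w})\geq F({\bs w}^\star)$ for all ${\bs w}$.

{\em Assumption 2:} For all $k$, $t$, and ${\bs w}$, we have $\E[\nabla F_k^{(t)}({\bs w})]=\nabla F_k({\bs w})$ and $\E[\|\nabla F_k^{(t)}({\bs w})\|^2]\leq\epsilon^2$.

As usual, integrating $\nabla F$ along a segment turns Assumption~1 into the descent inequality $F({\bs w}+{\bs u})\leq F({\bs w})+\nabla F({\bs w})^{\sf T}{\bs u}+\frac{\beta}{2}\|{\bs u}\|^2$.

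\begin{lem}\label{Lem1}
Under Assumption~2, every device $k\in\mathcal{K}$ satisfies, for all $t\geq0$,
\begin{align}
\rms{{\bs\Delta}_k^{(t)}}\leq\delta_k\triangleq\frac{2\sqrt{1-\zeta_k}}{\zeta_k}\,\epsilon,
\qquad\text{where }\ \zeta_k\triangleq\frac{\gamma_{Q_k}^2S_k}{\psi_{Q_k}N}.
\end{align}
\end{lem}
\begin{IEEEproof}
The proof is in Appendix~\ref{Apdx:Lem1}.
\end{IEEEproof}

With this lemma, we obtain \cite[Theorem~1]{FedSpar}.

\begin{thm}\label{Thm1}
Under Assumptions 1--2, FedSpar with $\eta=2/\sqrt{T}$ satisfies
\begin{align}\label{eq:Thm1}
\E\bigg[\frac{1}{T}\sum_{t=1}^T\|\nabla F({\bs w}^{(t)})\|^2\bigg]\leq
\frac{1}{\sqrt{T}}\bigg\{F({\bs w}^{(1)})-F({\bs w}^\star)+2\beta\epsilon^2+\frac{4K^2}{M^2\sqrt{T}}\beta^2\max_k\delta_k^2\bigg\}.
\end{align}
\end{thm}
\begin{IEEEproof}
The proof is in Appendix~\ref{Apdx:Thm1}.
\end{IEEEproof}

Theorem~\ref{Thm1} holds for every $T\geq1$ and requires neither smoothness of the local losses nor a sure bound on the stochastic gradients. The following two remarks are extensions and are not used in its proof.

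{\bf Remark 1 (Parameter Optimization):}
In \cite[Sec.~IV-B]{FedSpar}, a device chooses $(S,Q)$ anew for each ${\bs g}$ by maximizing $(\gamma_Q^2/\psi_Q)\|{\bs g}_S\|^2$ over a fixed list of feasible pairs. This choice minimizes the middle expression in \eqref{eq:contraction} below. Hence Lemma~\ref{Lem1} and Theorem~\ref{Thm1} also hold for the adaptive scheme, with $\zeta_k$ equal to the largest value of $\gamma_Q^2S/(\psi_QN)$ on the list of device $k$.

{\bf Remark 2 (Removing the Gaussian Model):}
Suppose that ${\bs U}$ is drawn afresh for each transmission. Given ${\bs g}$, we may then write ${\bs x}=\sqrt{S}\,{\bs z}/\|{\bs z}\|$ with ${\bs z}\sim\mathcal{N}({\bs 0},{\bs I}_S)$, as is customary in analyses of rotated quantization (see, e.g., \cite{EDEN}). The Lloyd--Max levels are the centroids of their cells, so $\gamma_Q=\psi_Q$ and $\hat{\bs x}={\sf Q}({\bs x})$. Since ${\sf Q}$ selects the nearest level,
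\begin{align*}
\|{\bs x}-\hat{\bs x}\|\leq\|{\bs x}-{\sf Q}({\bs z})\|\leq\|{\bs x}-{\bs z}\|+\|{\bs z}-{\sf Q}({\bs z})\|.
\end{align*}
The first term on the right equals $\big|\|{\bs z}\|-\sqrt{S}\big|\leq\big|\|{\bs z}\|^2-S\big|/\sqrt{S}$, so its mean square is at most $2$. The second has mean square $S(1-\gamma_Q^2/\psi_Q)$. Therefore $\E[\|{\bs x}-\hat{\bs x}\|^2]\leq S(1-\theta')$, where
\begin{align*}
\theta'\triangleq1-\Big(\sqrt{1-\gamma_Q^2/\psi_Q}+\sqrt{2/S}\Big)^2 .
\end{align*}
Whenever $\theta'>0$ at every device, both proofs apply without \eqref{eq:model}, with $\theta'$ in place of $\gamma_Q^2/\psi_Q$. As $S$ grows, $\theta'$ tends to $\gamma_Q^2/\psi_Q$.

\section{Conclusion}
In this paper, we have reproved the convergence theorem of FedSpar with its original constants. Compression shrinks the RMS norm by a fixed factor, and a new gradient adds at most $\epsilon$ to it, so each residual stays in a fixed ball. The theorem then follows from one descent step. A question that we leave open is whether \eqref{eq:model} holds for the exact Haar rotation for all $S\geq2$ and $Q\geq2$, which would make the correction in Remark~2 unnecessary.

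\appendices
\section{Proof of Lemma~\ref{Lem1}}\label{Apdx:Lem1}
It suffices to prove the bound for each fixed schedule. We drop the index $k$ and put $\theta=\gamma_Q^2/\psi_Q$, so that $\zeta=\theta S/N$.

Fix a vector ${\bs g}$ to be compressed. Expanding the square shows that the right-hand side of \eqref{eq:model} equals $S(1-\theta)$. By \eqref{eq:transform} and \eqref{eq:reconstruct}, $\|{\bs g}_S-\hat{\bs g}_S\|^2=\nu\|{\bs x}-\hat{\bs x}\|^2$, whose mean is thus at most $(1-\theta)S\nu\leq(1-\theta)\|{\bs g}_S\|^2$. The unsent entries contribute $\|{\bs g}\|^2-\|{\bs g}_S\|^2$ to the squared error, and $\|{\bs g}_S\|^2\geq\frac{S}{N}\|{\bs g}\|^2$. Hence
\begin{align}\label{eq:contraction}
\E\big[\|{\bs g}-\hat{\bs g}\|^2\,\big|\,{\bs g}\big]\leq\|{\bs g}\|^2-\theta\|{\bs g}_S\|^2\leq(1-\zeta)\|{\bs g}\|^2.
\end{align}

Now suppose that $\rms{{\bs\Delta}^{(t-1)}}\leq\delta$, which is true for $t=1$. If the device is idle in iteration $t$, its residual does not change. Otherwise,
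\begin{align}\label{eq:ball}
\rms{{\bs\Delta}^{(t)}}
\overset{(a)}{\leq}\sqrt{1-\zeta}\,\rms{{\bs\Delta}^{(t-1)}+{\bs h}^{(t)}}
\overset{(b)}{\leq}\sqrt{1-\zeta}\,(\delta+\epsilon)
\overset{(c)}{\leq}\Big(1-\frac{\zeta}{2}\Big)\delta+\frac{\zeta}{2}\delta=\delta.
\end{align}
Here $(a)$ is \eqref{eq:contraction} applied to \eqref{eq:feedback}, and $(b)$ is the triangle inequality with Assumption~2. Step $(c)$ uses $\sqrt{1-\zeta}\leq1-\zeta/2$ and the definition of $\delta$, which reads $\sqrt{1-\zeta}\,\epsilon=\zeta\delta/2$. The lemma follows by induction. \hfill\IEEEQED

\section{Proof of Theorem~\ref{Thm1}}\label{Apdx:Thm1}
Put $\delta=\max_k\delta_k$, and define the error-corrected iterate and the averaged stochastic gradient by
\begin{align}
{\bs y}^{(t)}\triangleq{\bs w}^{(t)}-\frac{\eta}{M}\sum_{k\in\mathcal{K}}{\bs\Delta}_k^{(t-1)},\qquad
\bar{\bs h}^{(t)}\triangleq\frac{1}{M}\sum_{k\in\mathcal{K}_t}{\bs h}_k^{(t)}.
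\end{align}
Idle residuals do not change, and $\hat{\bs g}_k^{(t)}+{\bs\Delta}_k^{(t)}-{\bs\Delta}_k^{(t-1)}={\bs h}_k^{(t)}$ for $k\in\mathcal{K}_t$. Thus \eqref{eq:global} gives ${\bs y}^{(t+1)}={\bs y}^{(t)}-\eta\bar{\bs h}^{(t)}$, with ${\bs y}^{(1)}={\bs w}^{(1)}$. By the triangle inequality, Lemma~\ref{Lem1} gives $\rms{{\bs w}^{(t)}-{\bs y}^{(t)}}\leq\eta K\delta/M$. Likewise, Assumption~2 gives $\rms{\bar{\bs h}^{(t)}}\leq\epsilon$ for each schedule, and hence unconditionally. In particular, all iterates are square integrable, so by smoothness every expectation below is finite.

Write ${\bs a}=\nabla F({\bs w}^{(t)})$ and ${\bs b}=\nabla F({\bs y}^{(t)})$. Both are determined before iteration $t$, and $\E_t[\bar{\bs h}^{(t)}]={\bs a}$ by Assumption~2 and \eqref{eq:participation}. Since $\|{\bs a}\|^2\leq\|{\bs a}\|^2+\|{\bs b}\|^2=2{\bs b}^{\sf T}{\bs a}+\|{\bs a}-{\bs b}\|^2$, we obtain
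\begin{align}\label{eq:descent}
\E\big[\|\nabla F({\bs w}^{(t)})\|^2\big]
&\leq2\,\E\big[{\bs b}^{\sf T}\bar{\bs h}^{(t)}\big]+\beta^2\,\E\big[\|{\bs w}^{(t)}-{\bs y}^{(t)}\|^2\big]\nonumber\\
&\leq\frac{2}{\eta}\,\E\big[F({\bs y}^{(t)})-F({\bs y}^{(t+1)})\big]+\eta\beta\epsilon^2+\frac{\eta^2K^2}{M^2}\beta^2\delta^2,
\end{align}
where the second line uses the descent inequality from ${\bs y}^{(t)}$ to ${\bs y}^{(t+1)}$. When \eqref{eq:descent} is averaged over $t=1,\ldots,T$, its first term telescopes to at most $\frac{2}{\eta T}\{F({\bs w}^{(1)})-F({\bs w}^\star)\}$. Setting $\eta=2/\sqrt{T}$ gives \eqref{eq:Thm1}. \hfill\IEEEQED

\end{document}
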